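# An Elementary Convergence Proof for the Associative Reward-Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Barto and Anandan's convergence theorem for the ***associative reward-penalty***, or $A_{R-P}$, ***algorithm***. No convergence theorem for stochastic approximation or for martingales is used. One sign test locates the limiting action probabilities. One telescoping sum then shows that the algorithm travels only a finite distance while it is away from its limit, and convergence with probability 1 follows from the triangle inequality. The original proof tacitly assumes that every action can fail. The theorem is shown to be false in every task that violates this assumption, so the proof covers all cases in which the theorem is true.

## I. INTRODUCTION

The $A_{R-P}$ algorithm of Barto and Anandan [1] belongs both to the theory of learning automata and to that of pattern classification, and its convergence proof draws on both. Five lemmas, extending work of Lakshmivarahan [2] on learning automata, analyze the expected step. The passage from expected steps to individual runs is then left to a stochastic approximation theorem of Gladyshev [3], whose proof rests on martingale convergence. In this article we prove the whole theorem, including that passage, with two short lemmas. Apart from conditioning on one step, the only probabilistic fact needed is that a series of nonnegative random variables is finite with probability 1 if the series of their expectations is finite.

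Several ingredients are due to others. The formula for the expected step, the choice of the limit vector, and the observation that the expected step points toward that vector come from [1]. Summing the changes in mean squared distance goes back to Robbins and Monro [4]. The closest precedent we know for our treatment of individual runs is Li and Orabona's analysis of stochastic gradient descent [5] (see also [6]). They combine a summed expectation bound with a lemma on numerical sequences due to Alber, Iusem, and Solodov [7, Proposition 2] and Mairal [8, Lemma A.5]. Our last step is a variant of that lemma, and a related argument about excursions appears in Bertsekas and Tsitsiklis [9]. None of these results is assumed below.

We first recall the usual method of proof, the task, and the algorithm, and then state the theorem.

## II. STOCHASTIC APPROXIMATION

The usual proof that a random sequence $\theta_k$ converges to a point $\theta^\circ$ studies $V_k=\|\theta_k-\theta^\circ\|^2$ in two stages. First, $V_k$ is shown to be nearly a supermartingale, so that it has a limit with probability 1. Second, the expected decrease of $V_k$ is used to show that this limit is zero. This is Gladyshev's method [3]. It is now commonly carried out by means of the theorem of Robbins and Siegmund [10]; ref. [11] gives a recent account.

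The first stage serves to exclude runs that approach $\theta^\circ$ and leave it again infinitely often. For the $A_{R-P}$ algorithm this stage can be dropped, because each step is at most a fixed multiple of the step size. The estimate used in the second stage already excludes such runs.

## III. ASSOCIATIVE REINFORCEMENT LEARNING

A task consists of a set $X\subset\Re^n$ of $m$ patterns, a probability $\xi_x$ for each $x\in X$, and success probabilities $d(x,a)$ for $x\in X$ and $a\in\{1,-1\}$. At step $k$ a pattern $x_k$ is drawn, independently of the past, with $Pr\{x_k=x\}=\xi_x$. The learner responds with an action $a_k$. Given everything so far, the evaluation $b_k$ is $1$ (success) with probability $d(x_k,a_k)$ and is $-1$ (failure) otherwise. We write

$$c(x,a)=1-d(x,a),\qquad \Delta_x=d(x,1)-d(x,-1).$$

Thus the sign of $\Delta_x$ names the better response to $x$.

## IV. THE $A_{R-P}$ ALGORITHM

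The algorithm starts from a given vector $\theta_1\in\Re^n$. At step $k$ it draws a number $\eta_k$ with distribution function $\Psi$, independently of $x_k$ and the past. It takes $a_k=1$ if $\theta_k^Tx_k+\eta_k>0$, and $a_k=-1$ otherwise. Hence

$$Pr\{a_k=1\mid\theta_k,x_k\}=P(\theta_k^Tx_k),\qquad\text{where } P(s)=1-\Psi(-s).$$

For a parameter $\lambda\in(0,1]$ and prescribed step sizes $\rho_k$, the update is

$$\theta_{k+1}-\theta_k=\begin{cases}\rho_k\,[\,a_k-E\{a_k\mid\theta_k,x_k\}]\,x_k,&\text{if } b_k=1;\\ \lambda\rho_k\,[-a_k-E\{a_k\mid\theta_k,x_k\}]\,x_k,&\text{if } b_k=-1.\end{cases}\tag{1}$$

## V. CONVERGENCE THEOREM

The hypotheses listed in [1] are these:

(C1): The patterns in $X$ are linearly independent.

(C2): $\xi_x>0$ for every $x\in X$.

(C3): $\Psi$ is continuous and strictly increasing.

(C4): $\rho_k\ge0$, $\ \sum_k\rho_k=\infty$, and $\sum_k\rho_k^2<\infty$.

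One more is used there without being listed, beginning with the strict inequalities in the proof of its Lemma 1:

(C5): Every action can fail; that is, $c(x,a)>0$ for all $x$ and $a$.

**Theorem** (Barto and Anandan). *Assume (C1)–(C5). To each $\lambda\in(0,1]$ there corresponds a vector $\theta^\circ_\lambda\in\Re^n$ such that $\theta_k\to\theta_\lambda^\circ$ with probability 1. For every $x\in X$, the probability $Pr\{a=1\mid\theta^\circ_\lambda,x\}$*

- *is greater than $1/2$, and tends to $1$ as $\lambda\to0$, if $d(x,1)>d(x,-1)$;*
- *is less than $1/2$, and tends to $0$ as $\lambda\to0$, if $d(x,1)<d(x,-1)$.*

Appendix I contains the complete proof.

**Remarks**

1) Nothing is lost by stating (C5). Appendix II shows that whenever (C1)–(C4) hold and (C5) does not, there is no vector to which $\theta_k$ converges with probability 1.

2) The function $P$ is always nondecreasing, and the proof uses (C3) only to know that $P$ takes each value in $(0,1)$ exactly once. It therefore applies unchanged when $\eta_k$ is uniform on $[-1,1]$, a case for which [1] mentions a modified proof without giving it.

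## VI. DISCUSSION

### A. Locating the Limit

In [1], the zero of the expected step is reached in stages. It is found first for the penalty term alone, then for $\lambda=1$, and then for smaller $\lambda$, after which it is shown to move monotonically with $\lambda$. These comparisons can all be omitted. The zero lies to the right of a point exactly when the expected step is positive at that point, so both assertions about action probabilities can be read from one formula.

### B. Convergence of Individual Runs

The shortest earlier route we know is to follow [1] and finish with either [3] or [10]. That route needs a one-step estimate of the squared distance, a supermartingale built from it, the supermartingale convergence theorem, and an argument identifying the limit. We keep the one-step estimate and replace the other three by a summation and the triangle inequality (7). There is no need to show beforehand that the runs are bounded or that $V_k$ has a limit.

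The argument of [5] also avoids martingale convergence, but it requires the expected step to be a Lipschitz gradient. Condition (C3) does not provide this, since $\Psi$ need not be Lipschitz. We avoid the requirement by asking only whether the error exceeds a fixed threshold.

## VII. CONCLUSION

The convergence of the $A_{R-P}$ algorithm rests on two facts: for each pattern the expected step changes sign once, and the actual step is bounded by a multiple of $\rho_k$. Linear independence is needed only so that one parameter vector can put every pattern at its sign change. The behavior of the algorithm for dependent patterns, a question raised in [1], is not treated here.

## APPENDIX I: CONVERGENCE PROOF

We begin with two properties of a single step.

(P1): Suppose $x_k=x$, and let $p=P(\theta_k^Tx)$. Then $E\{a_k\mid\theta_k,x_k\}=2p-1$, so (1) reads

$$\theta_{k+1}=\theta_k+2\rho_ku_kx_k,\qquad |u_k|\le1,\tag{2}$$

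with $u_k$ as follows:

| $(a_k,b_k)$ | probability | $u_k$ |
|---|---|---|
| $(1,1)$ | $p\,d(x,1)$ | $1-p$ |
| $(-1,1)$ | $(1-p)\,d(x,-1)$ | $-p$ |
| $(1,-1)$ | $p\,c(x,1)$ | $-\lambda p$ |
| $(-1,-1)$ | $(1-p)\,c(x,-1)$ | $\lambda(1-p)$ |

(P2): By the table, $E\{u_k\mid\theta_k,x_k=x\}=f_x(P(\theta_k^Tx))$, where

$$f_x(p)=\Delta_x\,p(1-p)+\lambda\,[\,c(x,-1)(1-p)^2-c(x,1)\,p^2\,].\tag{3}$$

**Lemma 1.** *For each $x$ and $\lambda$ there is a $p_x\in(0,1)$ such that $f_x(t)$ has the sign of $p_x-t$ for all $t\in[0,1]$. If $\Delta_x>0$, then $p_x>1/2$, and $p_x\to1$ as $\lambda\to0$. If $\Delta_x<0$, then $p_x<1/2$, and $p_x\to0$ as $\lambda\to0$.*

*Proof:* By (C5), $f_x(0)>0>f_x(1)$. Being a polynomial of degree at most two, $f_x$ therefore has exactly one zero $p_x$ in $(0,1)$, which gives the first assertion. Next,

$$f_x(1/2)=\tfrac14(1+\lambda)\Delta_x,\qquad\lim_{\lambda\to0}f_x(t)=t(1-t)\Delta_x .$$

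So if $\Delta_x\neq0$, then $p_x-1/2$ has the sign of $\Delta_x$, and so does $p_x-t$ for any fixed $t\in(0,1)$ once $\lambda$ is small enough. Q.E.D.

Now fix $\lambda$, and let $S$ be the span of $X$. The linear map $v\mapsto(v^Tx)_{x\in X}$ from $S$ to $\Re^m$ is one-to-one, since a vector of $S$ orthogonal to $X$ is zero. By (C1), $\dim S=m$, so the map is an isomorphism. By (C3), $P$ is an increasing bijection from $\Re$ to $(0,1)$. We can therefore define $\theta_\lambda^\circ\in\theta_1+S$ by

$$(\theta^\circ_\lambda)^Tx=s_x\quad\text{for all }x\in X,\qquad\text{where }P(s_x)=p_x.\tag{4}$$

Let $e_k(x)=(\theta_k-\theta_\lambda^\circ)^Tx=\theta_k^Tx-s_x$.

**Lemma 2.** *For each $x\in X$, $e_k(x)\to0$ with probability 1.*

*Proof:* Fix $x$ and $\epsilon>0$, and let $B$ be the random set of steps $k$ at which $|e_k(x)|\ge\epsilon$. At these steps $P(\theta_k^Tx)$ lies in the compact set $[0,P(s_x-\epsilon)]\cup[P(s_x+\epsilon),1]$. This set omits $p_x$, so $|f_x|\ge\delta$ on it for some constant $\delta>0$.

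Let $V_k=\|\theta_k-\theta^\circ_\lambda\|^2$ and $L=\max_{y\in X}\|y\|$. Expanding the square by (2) and using (P2) gives

$$E\{V_{k+1}\mid\theta_k\}\le V_k+4\rho_k\sum_{y\in X}\xi_y\,e_k(y)\,f_y(P(\theta_k^Ty))+4L^2\rho_k^2 .$$

By Lemma 1 and (4), $f_y(P(\theta_k^Ty))$ has the sign of $-e_k(y)$. Thus no term of the sum is positive, and the term $y=x$ is at most $-\xi_x\epsilon\delta$ when $k\in B$. Hence

$$4\xi_x\epsilon\delta\,\rho_k\,Pr\{k\in B\}\le E\{V_k\}-E\{V_{k+1}\}+4L^2\rho_k^2.\tag{5}$$

These expectations are finite because each $\theta_k$ has finitely many possible values. Summing (5) over $k$ and using $V_k\geq 0$, (C2), and (C4), we get

$$E\Big\{\sum_{k\in B}\rho_k\Big\}\le\frac{V_1+4L^2\sum_k\rho_k^2}{4\xi_x\epsilon\delta}<\infty.\tag{6}$$

So $\sum_{k\in B}\rho_k<\infty$ with probability 1.

Consider a run for which this sum is finite. Since $\sum_k\rho_k=\infty$, for every $k$ there is a first step $j\ge k$ outside $B$. Then $|e_j(x)|<\epsilon$. Each step $i$ with $k\le i<j$ belongs to $B$, and $|e_{i+1}(x)-e_i(x)|\le2L^2\rho_i$ by (2). Therefore

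$$|e_k(x)|\le\epsilon+2L^2\sum_{i\in B,\ i\ge k}\rho_i.\tag{7}$$

The last sum is the tail of a convergent series, so $\limsup_k|e_k(x)|\le\epsilon$. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves the lemma. Q.E.D.

By (2), $\theta_k-\theta_\lambda^\circ$ stays in $S$, and the numbers $e_k(x)$ are its coordinates under the isomorphism above. Lemma 2 thus gives $\theta_k\to\theta^\circ_\lambda$ with probability 1. By (4), $Pr\{a=1\mid\theta_\lambda^\circ,x\}=p_x$, so Lemma 1 gives the rest of the theorem.

## APPENDIX II: TASKS WITH AN ACTION THAT NEVER FAILS

This appendix justifies Remark 1 and plays no part in the proof of the theorem.

**Proposition.** *Assume (C1)–(C4), let $\lambda\in(0,1]$, and suppose that $d(x,a)=1$ for some $x$ and $a$. Then there is no $\theta^\circ\in\Re^n$ such that $\theta_k\to\theta^\circ$ with probability 1.*

*Proof:* By (C1), choose $v$ with $v^Tx=a$ and $v^Ty=0$ for all other $y\in X$, and let $Z_k=v^T(\theta_k-\theta_1)$. By (2), $Z_{k+1}-Z_k$ equals $2a\rho_ku_k$ if $x_k=x$ and is zero otherwise. Let $\pi_k$ be the probability of action $-a$ given $\theta_k$ and pattern $x$. Putting $c(x,a)=0$ in (3) shows that the expectation of $Z_{k+1}-Z_k$ given the past is

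$$\mu_k=2\rho_k\,\xi_x\,c(x,-a)\,\pi_k(1-\pi_k+\lambda\pi_k).$$

The differences $Z_{k+1}-Z_k-\mu_k$ have mean zero, are orthogonal, and have second moments at most $4\rho_k^2$. By (C4), their partial sums $N_k=Z_k-\sum_{j<k}\mu_j$ converge in mean square. In particular, $E\{N_k^2\}$ is bounded.

Suppose that $\theta_k\to\theta^\circ$ with probability 1. Then, with probability 1, $Z_k$ tends to a constant and $\pi_k$ tends to a limit in $(0,1)$. There are two cases.

*Case i:* $c(x,-a)>0$. Then $\sum_k\mu_k=\infty$, so $N_k^2\to\infty$ with probability 1. By Fatou's lemma, this contradicts the boundedness of $E\{N_k^2\}$.

*Case ii:* $c(x,-a)=0$. Then $N_k=Z_k$, so the limit of $Z_k$ has variance $\sum_kE\{(Z_{k+1}-Z_k)^2\}$. This is positive, because $\xi_x>0$, some $\rho_k$ is positive, and $u_k$ is never zero. The limit is therefore not a constant, again a contradiction. Q.E.D.
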